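\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}_\alpha(M)}
\title{Pooled estimation of decorated graphons:\\ exact minimax rates with memory and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an $\alpha$-H\"older decorated graphon can be estimated from $T$ transitions of a temporal network on $n$ nodes. For Markov edges of order $m$, with $d=2^m$ states, the minimax mean squared error of the fitted transition probabilities is of order
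\[
\min\Big\{1,\ \frac dT,\ \Big(\frac{d}{n^2T}\Big)^{\alpha/(\alpha+1)}\Big\}+\frac{\log n}{nT},
\]
uniformly in $n$, $T$ and $d$. No ergodicity is assumed and no bias term appears. One penalized estimator attains this rate without knowing the smoothness, and it is also optimal over block models. Its analysis rests on a concentration inequality for pooled Markov chains with different transition laws. When the state of an edge may depend on the past of the whole network, the minimax rate is multiplied by $\log\log(e^e+T/(dn^{2\alpha}))$. We also sharpen the general theorem of Dufour and Olhede (2026) under its own assumptions, and show that the error floor stated there does not persist as $T$ grows.
\end{abstract}

\section{Introduction}

Proximity sensors worn in a hospital ward produce a binary time series for every pair of participants (Vanhems et al., 2013). These series have memory, follow daily cycles, and are often identically zero. A single series therefore says little about the law that generated it, and strength has to be borrowed across pairs. Decorated graphons provide a nonparametric model for doing so: each node has a latent position, and the law of an edge series is a function of two positions.

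Dufour and Olhede (2026), henceforth DO, estimate this function by summarizing each series and then fitting a block model to the summaries. If the summaries have sub-Gaussian norm $\psi$ and bias $\beta$, their main result (Theorem 3.2) bounds the error for an $\alpha$-H\"older graphon by a multiple of
\begin{equation}\label{eq:DO}
(1+\psi^2)\,n^{-2\alpha/(\alpha+1)}+\psi^2\frac{\log n}{n}+\beta^2 .
\end{equation}
The first term does not vanish as $T$ grows, and DO argue that this is unavoidable. The last does not vanish as $n$ grows. For Markov edges, their bound requires mixing, a lower bound on the stationary law and a long observation window. They leave open the analysis of estimators that pool edges with different laws, and they exclude dependence between edges.

The static theory behind \eqref{eq:DO} is due to Gao et al.\ (2015) and Klopp et al.\ (2017). General noise is treated by Gao et al.\ (2016) and Donier-Meroz et al.\ (2023), and conditionally independent snapshots by Pensky (2019), who also uses a penalty. For first-order Markov block models, introduced by Jiang et al.\ (2023), Wang et al.\ (2026) prove a minimax lower bound, but their upper bound retains a bias term. Leskel\"a and Dreveton (2026) study pooled heterogeneous chains under a spectral gap. For a single chain, Sart (2014) avoids all mixing assumptions at the price of a logarithm; see also the preprint arXiv:2612.27428. Feedback between edges is modeled parametrically by Chang et al.\ (2024).

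We go beyond \eqref{eq:DO} in three steps. First, under the assumptions of DO, we replace its first term by $\min\{\psi^2,(\psi/n)^{2\alpha/(\alpha+1)}\}$, adaptively in $\alpha$. This step is elementary. Second, for Markov edges, we remove the bias term together with every assumption on the chains, and prove a matching lower bound for all $n$, $T$ and $d$. The difficulty is that a block contains chains with different laws, whose visit counts are random and need not concentrate. Theorem~\ref{thm:pool} controls such blocks with no logarithmic loss. Third, we find the minimax rate under arbitrary feedback. It is unchanged while $T\le dn^{2\alpha}$, and beyond that point an iterated logarithm is both necessary and sufficient.

Section~\ref{sec:model} defines the models. Section~\ref{sec:general} gives the estimator and its general guarantees, and Section~\ref{sec:examples} derives the minimax rates. Section~\ref{sec:discussion} lists what remains open. All proofs are in the supplement.

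\section{From Edge Series to Weighted Summaries}\label{sec:model}

Let $n\ge2$, let $\cE$ be the set of pairs $e=\{i,j\}$ of distinct nodes, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Let $\cX$ be a convex subset of a separable real Hilbert space. We identify a decorated graphon with its symmetric parameter function $W=(W_u)_{u\in[d]}:[0,1]^2\to\cX^d$, and write $\theta_{eu}=W_u(\xi_i,\xi_j)$. For $\alpha\in(0,1]$, we write $W\in\cH$ if
\[
\max_u\|W_u(x,y)-W_u(x',y')\|\le M(|x-x'|+|y-y'|)^\alpha .
\]
For $\alpha>1$ this condition would force $W$ to be constant. Our main examples have $\cX=[0,1]$.

\begin{definition}[Edge processes with $d$ states]\label{def:edges}
At time $t=0,\dots,T-1$, edge $e$ is in an observed state $X_e^{(t)}\in[d]$. Given the latent positions and the past, the indicators $A_e^{(t+1)}$, $e\in\cE$, are independent Bernoulli variables with means $\theta_{eu}$, where $u=X_e^{(t)}$.
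\begin{itemize}
\item The edges are \emph{Markov} if the initial states are independent given the latent positions and $X_e^{(t+1)}=\Phi(X_e^{(t)},A_e^{(t+1)})$ for a fixed map $\Phi$.
\item The edges have \emph{feedback} if $X_e^{(t)}$ is any function of all initial states and all snapshots up to time $t$.
\end{itemize}
\end{definition}

A chain of order $m\ge0$ is Markov with $d=2^m$, its state being the last $m$ indicators. A cycle of length $P$ multiplies $d$ by $P$. Absorbing states and pairs that never interact are allowed. With feedback, the state may record, for example, whether the two nodes had a common neighbor in the last snapshot.

The data enter through \emph{summaries} $\lambda_{eu}\in\cX$ and \emph{weights} $w_{eu}\ge0$ with $\sum_uw_{eu}=1$. We set
\[
\|f\|_w^2=\sum_{e,u}w_{eu}\|f_{eu}\|^2,\qquad \cL(\hat\theta)=|\cE|^{-1}\|\hat\theta-\theta\|_w^2 .
\]
The setting of DO is $d=1$ and $w\equiv1$, where $\cL$ is their loss without diagonal terms. In Definition~\ref{def:edges}, let $N_{eu}$ count the transitions of $e$ out of state $u$. We take $w_{eu}=N_{eu}/T$, and let $\lambda_{eu}$ be the proportion of ones among these transitions, or $1/2$ if there are none. Then $\cL$ is the mean squared error of the fitted one-step probabilities over all edges and times. Some weighting is needed, since a state that is never visited cannot be learned. Proposition~\ref{prop:unweighted} treats the unweighted loss.

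\section{A General Framework for Pooled Estimation}\label{sec:general}

\subsection{Assumption on the Edge Summaries}

Given an array $\mu$ and a nonempty set $B\subseteq\cE$, define
\[
\Omega(B)=\sum_{u}\sup_{q\in\cX}\Big\{4\Big|\sum_{e\in B}w_{eu}\langle\lambda_{eu}-\mu_{eu},q-\mu_{eu}\rangle\Big|-\sum_{e\in B}w_{eu}\|q-\mu_{eu}\|^2\Big\}.
\]
This measures how well one common parameter can fit the noise in $B$. It is an offset complexity in the sense of Liang et al.\ (2015) and Ziemann and Tu (2022).

\begin{assumption}\label{ass:main}
There are $\sigma>0$, $D\ge1$ and $\beta\ge0$ such that, conditionally on the latent positions, the following holds. The pairs $(\lambda_e,w_e)$ are independent across edges. For some nonrandom $\mu$ with $\max_{e,u}\|\mu_{eu}-\theta_{eu}\|\le\beta$, every nonempty $B\subseteq\cE$ satisfies $\E\exp(\Omega(B)/\sigma^2)\le e^D$.
\end{assumption}

\subsection{Estimation of the Graphon Parameters}

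A map $z:[n]\to[k]$ splits $\cE$ into at most $k^2$ blocks, according to the value of $\{z(i),z(j)\}$. Let $\cV_z$ be the set of $\cX$-valued arrays $f$ such that $f_{eu}$ depends only on $u$ and the block of $e$. With $\Gamma(k)=Dk^2+n\log k$, our estimator is
\begin{equation}\label{eq:estimator}
(\hat k,\hat z,\hat\theta)\in\operatorname*{argmin}_{k\in[n],\ z:[n]\to[k],\ f\in\cV_z}\big\{\|\lambda-f\|_w^2+2\sigma^2\Gamma(k)\big\}.
\end{equation}
Given $\hat z$, it is a weighted block average. In Definition~\ref{def:edges}, it is the transition frequency obtained by pooling all edges of a block.

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{ass:main}, for any $x>0$, with probability at least $1-e^{-x}$,
\[
\|\hat\theta-\theta\|_w^2+\sigma^2\Gamma(\hat k)\le12\|f-\theta\|_w^2+12\sigma^2\Gamma(k)+4\sigma^2x+14|\cE|\beta^2
\]
for all $k\in[n]$, $z:[n]\to[k]$ and $f\in\cV_z$.
\end{theorem}

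If $\theta$ is a $k$-block model, meaning that $\theta\in\cV_z$ for some $z:[n]\to[k]$, the error $\cL(\hat\theta)$ is thus at most a multiple of $\sigma^2(Dk^2+n\log k+x)/n^2+\beta^2$. The same estimator handles smooth graphons.

\begin{theorem}\label{thm:holder}
Let $W\in\cH$ and let Assumption~\ref{ass:main} hold. For any $x>0$, with probability at least $1-e^{-x}$,
\[
\cL(\hat\theta)\le C\Big[\min\Big\{\sigma^2D,\Big(\frac{\sigma^2D}{n^2}\Big)^{\alpha/(\alpha+1)}\Big\}+\sigma^2\,\frac{D+n\log n+x}{n^2}+\beta^2\Big],
\]
where $C$ depends only on $M$.
\end{theorem}

\section{Applications of the Framework}\label{sec:examples}

\subsection{Sub-Gaussian Edge Summaries}

We begin with the assumptions of DO.

\begin{proposition}\label{prop:subg}
Let $d=1$. Given the latent positions, suppose that the $\lambda_e$ are independent, with $\|\E\lambda_e-\theta_e\|\le\beta$ and $\E\exp(\|\lambda_e-\E\lambda_e\|^2/\psi^2)\le2$. Then Assumption~\ref{ass:main} holds with $\sigma^2=64\psi^2$ and $D=1$. In particular, for $W\in\cH$ and $C'>0$, with probability at least $1-e^{-C'n\log n}$,
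\[
\cL(\hat\theta)\le C(M,C')\Big[\min\big\{\psi^2,(\psi/n)^{2\alpha/(\alpha+1)}\big\}+\psi^2\frac{\log n}{n}+\beta^2\Big].
\]
\end{proposition}

This bound is never of larger order than \eqref{eq:DO}. For independent snapshots, $\psi^2\asymp1/T$ and $\beta=0$, so the first term is at most of order $(n^2T)^{-\alpha/(\alpha+1)}$. Hence the lower bound $n^{-2\alpha/(\alpha+1)}$, which DO assert for every $T$, fails as $T\to\infty$. In their upper bound, that term comes from choosing $k$ without regard to $T$.

\subsection{Markov Chain Case}

For Markov edges, the weights and the noise are dependent, and each $\lambda_{eu}$ may be biased. Our main technical result shows that neither fact costs anything.

\begin{theorem}\label{thm:pool}
For Markov edges with any map $\Phi$, any initial laws, any $\theta$ and any $T\ge1$, Assumption~\ref{ass:main} holds with
\[
\mu=\theta,\qquad\beta=0,\qquad\sigma^2=3000/T,\qquad D=d .
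\]
\end{theorem}

The penalty in \eqref{eq:estimator} then involves no unknown quantity. Write
\[
\cR=\min\Big\{1,\ \frac dT,\ \Big(\frac d{n^2T}\Big)^{\alpha/(\alpha+1)}\Big\}+\frac{\log n}{nT}.
\]

\begin{theorem}\label{thm:minimax}
Consider chains of order $m\ge0$ with arbitrary initial laws, and let $d=2^m$. For all $n\ge2$, $T\ge1$, $k\in[n]$ and $\alpha\in(0,1]$,
\[
\inf_{\tilde\theta}\sup_{W\in\cH}\E\cL(\tilde\theta)\asymp\cR,\qquad
\inf_{\tilde\theta}\sup_{k\text{-block models}}\E\cL(\tilde\theta)\asymp\min\Big\{1,\frac{dk^2+n\log k}{n^2T}\Big\}.
\]
The constants depend only on $M$ in the first statement and are absolute in the second. The estimator \eqref{eq:estimator} attains both upper bounds, and it does so for every Markov edge process with $d$ states.
\end{theorem}

For $m=0$ and $T=1$ we recover the rates of Gao et al.\ (2015). For $m=1$, a block-model lower bound of this order, in unweighted loss, is due to Wang et al.\ (2026). For $\alpha=1$ and $d=1$, the rate is $1/(n\sqrt T)$ when $\log^2n\le T\le n^2$, so the rate $\log n/(nT)$ stated by DO does not hold for large $T$.

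To compare with Theorem 4.1 of DO, we return to their unweighted loss and their mixing assumption. The mixing time is taken at total variation distance $1/4$.

\begin{proposition}\label{prop:unweighted}
Suppose that every edge chain has mixing time at most $\tau$ and stationary probabilities at least $\pi_*$. Let $\ell=\tau\lceil\log_2(2/\pi_*)\rceil$. Suppose also that $T>\ell$, or that all initial probabilities are at least $\pi_*/2$. Then, with probability at least $1-3e^{-x}$, the bounds of Theorems~\ref{thm:oracle} and~\ref{thm:holder} hold for $\sum_{e,u}(\hat\theta_{eu}-\theta_{eu})^2$ in place of $\|\hat\theta-\theta\|_w^2$, with right-hand sides multiplied by $16\ell/\pi_*$.
\end{proposition}

For fixed $m$, $\tau$ and $\pi_*$, the unweighted risk is therefore $O(\cR)$, where DO obtain $n^{-2\alpha/(\alpha+1)}+\log n/(nT)$ for sufficiently long windows. For fixed $m$ this order is optimal. Indeed $w_{eu}\le1$, and our lower bounds use only uniform initial states and transition probabilities in $[3/8,5/8]$.

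\begin{remark}[Pooling matters]\label{rem:bias}
Take $m=1$, $W\equiv1/2$, uniform initial states and $T\ge2$. Unweighted block averages of the $\lambda_{eu}$, over any data-dependent partition, have unweighted risk at least $1/(64T^2)$ per edge for every $n$ (Section~\ref{sec:unw}). The risk of \eqref{eq:estimator} is $O(1/(n^2T))$. So for fixed $T$ the two-stage estimator is inconsistent and the pooled one is consistent. The cause is the streak bias described by Miller and Sanjurjo (2018).
\end{remark}

\subsection{Edge Processes with Feedback}

With feedback, the edges are no longer conditionally independent, and the state may react to the noise. The minimax rate nevertheless changes very little.

\begin{theorem}\label{thm:feedback}
For all $n\ge2$, $T\ge1$, $d\ge2$ and $\alpha\in(0,1]$,
\[
\inf_{\tilde\theta}\sup\E\cL(\tilde\theta)\asymp\cR\,\log\log\Big(e^e+\frac{T}{dn^{2\alpha}}\Big),
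\]
where the supremum runs over $W\in\cH$ and all feedback rules with $d$ states. The constants depend only on $M$.
\end{theorem}

The lower bound uses a single known rule, in which each edge consults only its own past. Thus Theorem~\ref{thm:pool} depends on the Markov property, and it does not follow from independence and martingale structure alone. An iterated logarithm caused by data-dependent sample sizes was found in parametric models by Kirichenko and Gr\"unwald (2020).

\section{Discussion}\label{sec:discussion}

Longer observation reduces the error of graphon estimation without any floor, and pooling removes the edgewise bias. Slow mixing affects which states are seen, but not the rate at which the observed dynamics are learned.

Several limitations remain. Like the estimator of DO, ours is defined by a search over partitions, and we give no efficient algorithm. The constants are far from optimal, and the state space is assumed known. Under feedback, our estimator uses $\alpha$ and $M$, and we have not determined the rate for block models. Finally, we do not claim that Proposition~\ref{prop:unweighted} is sharp in $\tau$ or $\pi_*$.

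\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
van Aardenne-Ehrenfest, T., de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28.

Billingsley, P. (1961). Statistical methods in Markov chains. \emph{Ann. Math. Statist.} 32.

Chang, J., Fang, Q., Kolaczyk, E. D., MacDonald, P. W., Yao, Q. (2024). Autoregressive networks with dependent edges. arXiv:2404.15654.

Donier-Meroz, E., Dalalyan, A. S., Kramarz, F., Chon\'e, P., D'Haultf{\oe}uille, X. (2023). Graphon estimation in bipartite graphs with observable edge labels and unobservable node labels. arXiv:2304.03590.

Dufour, C., Olhede, S. C. (2026). Decorated graphons for temporal network estimation. arXiv:2607.23145.

Gao, C., Lu, Y., Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.

Gao, C., Lu, Y., Ma, Z., Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. \emph{J. Mach. Learn. Res.} 17.

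Jiang, B., Li, J., Yao, Q. (2023). Autoregressive networks. \emph{J. Mach. Learn. Res.} 24.

Kirichenko, A., Gr\"unwald, P. (2020). Minimax rates without the fixed sample size assumption. Preprint.

Klopp, O., Tsybakov, A. B., Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45.

Kolmogorov, A. N., Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.

Leskel\"a, L., Dreveton, M. (2026). Robust estimation of a Markov chain transition matrix from multiple sample paths. \emph{Stat. Neerl.} 80.

Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.

Miller, J. B., Sanjurjo, A. (2018). Surprised by the hot hand fallacy? A truth in the law of small numbers. \emph{Econometrica} 86.

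\emph{Mixing-agnostic estimation of Markov chains} (2026). arXiv:2612.27428.

Pensky, M. (2019). Dynamic network models and graphon estimation. \emph{Ann. Statist.} 47.

Pinelis, I. F., Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30.

Sart, M. (2014). Estimation of the transition density of a Markov chain. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50.

Vanhems, P., et al. (2013). Estimating potential infection transmission routes in hospital wards using wearable proximity sensors. \emph{PLoS ONE} 8.

Wang, F., Xu, H., Yu, Y. (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. \emph{J. R. Stat. Soc. B} 17.

Ziemann, I., Tu, S. (2022). Learning with little mixing. \emph{NeurIPS}.
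\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

Section~\ref{app:general} proves the general bounds, Section~\ref{app:examples} the upper bounds for the examples, and Section~\ref{app:lower} the lower bounds. In the first two sections we condition on the latent positions. The constants $c,C>0$ are absolute, except that they may depend on $M$ when $\cH$ is involved.

\section{Proofs of the General Bounds}\label{app:general}

\subsection{Oracle Inequality and H\"older Rate}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\Omega_z$ be the sum of $\Omega(B)$ over the blocks of $z:[n]\to[k]$. By independence, $\E\exp(\Omega_z/\sigma^2)\le e^{Dk^2}$. Hence
\[
\Pp\{\Omega_z>\sigma^2(2\Gamma(k)+x)\}\le k^{-n}e^{-k-x}.
\]
With probability at least $1-e^{-x}$, none of these events occurs for any $k$ and $z$.

Let $\langle\cdot,\cdot\rangle_w$ be the inner product of $\|\cdot\|_w$. For $g\in\cV_z$, the definition of $\Omega$ gives $4|\langle\lambda-\mu,g-\mu\rangle_w|\le\|g-\mu\|_w^2+\Omega_z$. Expanding both squares around $\mu$ in the inequality that defines \eqref{eq:estimator}, we obtain
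\[
\tfrac12\|\hat\theta-\mu\|_w^2-\tfrac12\Omega_{\hat z}+2\sigma^2\Gamma(\hat k)\le\tfrac32\|f-\mu\|_w^2+\tfrac12\Omega_z+2\sigma^2\Gamma(k).
\]
Therefore
\[
\|\hat\theta-\mu\|_w^2+2\sigma^2\Gamma(\hat k)\le3\|f-\mu\|_w^2+6\sigma^2\Gamma(k)+2\sigma^2x .
\]
We conclude with $\|\mu-\theta\|_w^2\le|\cE|\beta^2$ and $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Take $z(i)=\lceil k\xi_i\rceil$ and $f_{eu}=W_u(z(i)/k,z(j)/k)$. Then $\|f-\theta\|_w^2\le4M^2k^{-2\alpha}|\cE|$. Put $k_0=(n^2/(\sigma^2D))^{1/(2\alpha+2)}$. If $k_0\le n$, the minimum in the statement equals $k_0^{-2\alpha}$. We then use $k=\lceil k_0\rceil$, for which $k^2\le2k_0^2+2$. If $k_0>n$, the minimum equals $\sigma^2D$. We then use instead $k=n$, $z(i)=i$ and $f=\theta$.
\end{proof}

\subsection{Sub-Gaussian Edge Summaries}

\begin{proof}[Proof of Proposition~\ref{prop:subg}]
We use the inequality of Pinelis and Sakhanenko (1986): independent centered random elements $\varepsilon_e$ of a separable Hilbert space satisfy, for $s>0$,
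\[
\E\cosh\Big(s\Big\|\sum_e\varepsilon_e\Big\|\Big)\le\prod_e\E\big(e^{s\|\varepsilon_e\|}-s\|\varepsilon_e\|\big).
\]
If $\E\exp(\|\varepsilon_e\|^2/\psi_e^2)\le2$, the factor for $e$ is at most $\exp(s^2\psi_e^2)$. For $s\psi_e\le1$, this follows from $e^y-y\le e^{y^2}$ and Jensen's inequality. Otherwise it follows from $s\|\varepsilon_e\|\le s^2\psi_e^2/4+\|\varepsilon_e\|^2/\psi_e^2$.

Take $\mu_e=\E\lambda_e$ and $\varepsilon_e=\lambda_e-\mu_e$, and let $\bar\mu$ be the average of $\mu_e$ over $B$. With sums over $B$, put
\[
S=\sum\varepsilon_e,\qquad Y=\sum\langle\varepsilon_e,\bar\mu-\mu_e\rangle,\qquad V=\sum\|\bar\mu-\mu_e\|^2 .
\]
Writing $q-\mu_e=(q-\bar\mu)+(\bar\mu-\mu_e)$ gives $\Omega(B)\le4\|S\|^2/|B|+4|Y|-V$. By the above,
\[
\E\cosh(s\|S\|)\le e^{s^2\psi^2|B|},\qquad \E\cosh(sY)\le e^{s^2\psi^2V}.
\]
Integrating the first bound over $s\sim N(0,1/(4|B|\psi^2))$ gives $\E\exp(\|S\|^2/(8|B|\psi^2))\le\sqrt2$. The second, at $s=1/(8\psi^2)$, gives $\E\exp((4|Y|-V)/(32\psi^2))\le2$. By Cauchy--Schwarz, $\E\exp(\Omega(B)/(64\psi^2))\le e$. Now apply Theorem~\ref{thm:holder} with $x=C'n\log n$.
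\end{proof}

\section{Proofs for the Examples}\label{app:examples}

For $r\le N_{eu}$, let $Z_{eu}(r)$ be the sum of $A_e^{(t+1)}-\theta_{eu}$ over the first $r$ transitions of $e$ out of $u$. Fix reals $f_{eu}$ and integers $\nu_u\ge0$, and put $\tilde N_{eu}=N_{eu}\wedge\nu_u$. Hoeffding's lemma, applied to one transition at a time, gives
\begin{equation}\label{eq:hoeffding}
\E\exp\sum_{e,u}\big\{f_{eu}Z_{eu}(\tilde N_{eu})-f_{eu}^2\tilde N_{eu}/8\big\}\le1 .
\end{equation}
This also holds under feedback, because the coefficient of each transition is determined by the past.

\subsection{Late Visits of One Chain}

In this subsection we consider one Markov edge and drop the index $e$. We generate it from independent \emph{stacks} of Bernoulli$(\theta_u)$ coins, the $r$th transition out of $u$ using the $r$th coin of stack $u$ (Billingsley, 1961). The \emph{signature} of stack $u$ consists of $N_u$ and, if $N_u\ge1$, the number of ones among its first $N_u-1$ coins and the value of its $N_u$th coin.

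The first lemma is the classical last-exit argument behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951) and the formula of Whittle (1955).

\begin{lemma}\label{lem:best}
Fix the initial state and $T$. Permuting the first $N_u-1$ coins of each stack $u$, and changing the coins after the $N_u$th, leaves all signatures unchanged.
\end{lemma}

\begin{proof}
View the $T$ coins used by the original walk, from $x_0$ to $x_T$, as arcs $u\to\Phi(u,\text{coin})$. The number of arcs entering $v$ is $N_v+1\{v=x_T\}-1\{v=x_0\}$. Run the new walk until it stands at a state $v$ whose first $N_v$ coins are already used. It has then visited $v$ exactly $N_v+1$ times. This forces $v=x_T$, with all arcs into $x_T$ used.

Call a state $v$ exhausted if its first $N_v$ coins are used. By the same count, all arcs into any exhausted state are used. Suppose that some state is not exhausted. Among such states, let $u$ be the one that the original walk leaves last. Its last arc $u\to v$ is unused, so $v$ is not exhausted, and $v\ne x_T$. The original walk therefore leaves $v$ after its last departure from $u$, a contradiction. So the new walk uses exactly these $T$ coins in its first $T$ steps.
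\end{proof}

\begin{lemma}\label{lem:double}
Let $P$ be the law of an i.i.d.\ Bernoulli$(p)$ sequence. Let $F(r,a,x)$ be the event that the first $r-1$ coins contain $a$ ones and the $r$th coin equals $x$. There is a law $Q$ on $\{0,1\}^{\mathbb N}$ such that, for all $r\ge1$, $a$ and $x$,
\[
Q(F(r,a,x))\ge P(F(r,a,x))\exp\Big\{\frac{(a+x-rp)^2}{4r}-6\Big\}.
\]
\end{lemma}

\begin{proof}
Under $Q$, draw $(i,j)$ uniformly from $\{0,1\}^2$. Write $i$ ones, then $j$ zeros, then $y_1,y_1,y_2,y_2,\dots$ with independent Bernoulli$(p)$ variables $y_l$.

Assume $P(F)>0$. Put $b=r-1-a$, $a_0=\lfloor a/2\rfloor$, $a_1=\lceil a/2\rceil$, and define $b_0,b_1$ likewise. Let $h=a_1+b_1\le r$. When $(i,j)=(a_1-a_0,b_1-b_0)$, the first $r-1$ coins can be completed with $a_0$ pairs of ones and $b_0$ pairs of zeros, and the $r$th coin is fresh. Hence
\[
\frac{P(F)}{Q(F)}\le4\,\frac{(a+b)!}{(a_0+b_0)!}\,\frac{a_0!}{a!}\,\frac{b_0!}{b!}\,p^{a_1}(1-p)^{b_1}.
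\]
Let $G(h)=(2h)!/h!$. The first ratio of factorials is a product of $h$ consecutive integers not exceeding $2h$, so it is at most $G(h)$. Also $a!/a_0!\ge G(a_1)/2$ and $b!/b_0!\ge G(b_1)/2$. Stirling's bounds give $(4h/e)^h\le G(h)\le\sqrt2(4h/e)^h$, with $0^0=1$. With $y=a_1-hp$, Pinsker's inequality now yields
\[
\frac{P(F)}{Q(F)}\le16\sqrt2\,\frac{h^h}{a_1^{a_1}b_1^{b_1}}\,p^{a_1}(1-p)^{b_1}\le16\sqrt2\,e^{-2y^2/r}.
\]
Finally $|a+x-rp-2y|\le2$, so $(a+x-rp)^2/(4r)\le2y^2/r+2$, and $16\sqrt2\,e^2\le e^6$.
\end{proof}

\begin{lemma}\label{lem:late}
For any nonrandom integers $\nu_u\ge0$,
\[
\E\exp\sum_{u:N_u>\nu_u}\Big\{\frac{(Z_u(N_u)-Z_u(\nu_u))^2}{4(N_u-\nu_u)}-6\Big\}\le1 .
\]
\end{lemma}

\begin{proof}
Condition on the initial state and on the first $\nu_u$ coins of each stack. Let $P_u$ be the conditional law of stack $u$. Let $Q_u$ have the same first $\nu_u$ coins, followed by a sequence drawn from the law of Lemma~\ref{lem:double} with $p=\theta_u$.

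Let $\mathcal S$ be the set of signature vectors that can occur. By Lemma~\ref{lem:best}, the event that the signature vector equals $s\in\mathcal S$ is a product of events $F_u(s)$, one for each stack. These product events partition the space of stacks, so $\sum_{s\in\mathcal S}\prod_uQ_u(F_u(s))=1$. For the random signature vector $s$ of the chain, it follows that
\[
\E\prod_u\frac{Q_u(F_u(s))}{P_u(F_u(s))}\le1 .
\]
The factor for $u$ equals one if $N_u\le\nu_u$. Otherwise Lemma~\ref{lem:double} bounds it from below, with $r=N_u-\nu_u$.
\end{proof}

\subsection{Pooling Chains with Different Laws}

We split a block at random and let each half set the scale and the centering for the other. This works unless one edge has many more visits than the rest. Lemma~\ref{lem:late} pays for those extra visits.

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
We have $T\Omega(B)=\sum_u\Omega_u$, where
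\[
\Omega_u=\sup_{q\in[0,1]}\Big\{4\Big|\sum_{e\in B}(q-\theta_{eu})Z_{eu}(N_{eu})\Big|-V_u(q)\Big\},\qquad V_u(q)=\sum_{e\in B}N_{eu}(q-\theta_{eu})^2 .
\]
If $|B|=1$, then $\Omega_u\le4Z_u(N_u)^2/N_u$, with $0/0=0$. Lemma~\ref{lem:late} with $\nu\equiv0$ gives $\E\exp(\sum_u\Omega_u/16)\le e^{6d}$, and Jensen's inequality finishes this case. Now let $|B|\ge2$.

\paragraph{Step 1: A random split.}
Assign the edges of $B$ to $B_1$ or $B_2$ by fair coins that are independent of the data. We fix $u$ and drop it from the notation. For $j=1,2$, use the \emph{other} half to define
\[
\nu^j=\max_{e\in B\setminus B_j}N_e,\qquad K^j=\sum_{e\in B\setminus B_j}N_e,\qquad\bar\theta^j=\frac1{K^j}\sum_{e\in B\setminus B_j}N_e\theta_e .
\]
If $K^j=0$, set $\nu^j=\bar\theta^j=0$. For $e\in B_j$, let $\tilde N_e=N_e\wedge\nu^j$, and let $\tilde N^j=\sum_{e\in B_j}\tilde N_e$. Call the split \emph{good for $u$} if $\tilde N^j\le7K^j$ for both $j$ and at most one edge has $N_e>\tilde N_e$.

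Given the data, the split is good with probability at least $1/3$. To see this, choose two edges with the largest counts, and let $N'$ be the smaller of their counts. With probability $1/2$ they are separated; condition on this. Then $\tilde N_e=N_e\wedge N'$ for every $e$, so at most one count is reduced, and $\tilde N=\tilde N^1+\tilde N^2$ is fixed. If $N'\ge\tilde N/8$, both $\tilde N^j$ are at least $\tilde N/8$. Otherwise $\tilde N^1-\tilde N^2$ is centered, with variance at most $N'\tilde N\le\tilde N^2/8$. By Chebyshev's inequality, both $\tilde N^j$ are then at least $\tilde N/8$ with probability at least $7/9$. When this occurs, $\tilde N^j\le7\tilde N^{3-j}\le7K^j$. Finally $7/18\ge1/3$.

\paragraph{Step 2: Exponential moments.}
With sums over $e\in B_j$, put
\[
S^j=\sum Z_e(\tilde N_e),\qquad Y^j=\sum(\bar\theta^j-\theta_e)Z_e(\tilde N_e),\qquad U^j=\sum\tilde N_e(\bar\theta^j-\theta_e)^2 .
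\]
Let $R_e=Z_e(N_e)-Z_e(\tilde N_e)$, and define
\begin{gather*}
H^{1j}=\frac{2(S^j)^2}{K^j+\tilde N^j}-\frac12\log\Big(1+\frac{\tilde N^j}{K^j}\Big),\qquad
H^{2j}=\frac{|Y^j|}{35}-\frac{U^j}{9800}-\log2,\\
H^{3j}=\sum_{e\in B_j:\,N_e>\tilde N_e}\Big\{\frac{R_e^2}{4(N_e-\tilde N_e)}-6\Big\}.
\end{gather*}
If $K^j=0$, then $S^j=Y^j=U^j=0$, and we set $H^{1j}=0$.

We claim that $\E\exp\sum_{u\in\cU}H_u^{ij}\le1$ for all $i$, $j$ and $\cU\subseteq[d]$. Condition on the split and on the edges outside $B_j$, so that $\nu_u^j$, $K_u^j$ and $\bar\theta_u^j$ are fixed. We apply \eqref{eq:hoeffding} to $B_j$, with $f_{eu}=0$ for $u\notin\cU$.
\begin{itemize}
\item For $i=1$, take $f_{eu}=g_u$ and integrate over independent $g_u\sim N(0,4/K_u^j)$, with $g_u=0$ if $K_u^j=0$.
\item For $i=2$, take $f_{eu}=\pm(\bar\theta^j_u-\theta_{eu})/35$ and average over independent signs, one for each $u$.
\item For $i=3$, use instead Lemma~\ref{lem:late} for each edge of $B_j$, with level $\nu_u^j$ on $\cU$ and level $T$ elsewhere. Multiply the bounds by independence.
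\end{itemize}
Expanding the product over subsets $\cU$, we obtain
\begin{equation}\label{eq:pospart}
\E\exp\sum_u(H_u^{ij})_+\le\E\prod_u\big(1+e^{H_u^{ij}}\big)\le2^d .
\end{equation}

\paragraph{Step 3: A good split controls $\Omega_u$.}
For every $q$,
\[
\sum_{e\in B}(q-\theta_e)Z_e(N_e)=\sum_{j=1}^2\big\{(q-\bar\theta^j)S^j+Y^j\big\}+\sum_{e\in B}(q-\theta_e)R_e .
\]
On a good split, the last sum has at most one nonzero term, so there are at most five terms in all. We give each of them $V(q)/5$. Jensen's inequality shows that $K^j(q-\bar\theta^j)^2\le\sum_{e\in B\setminus B_j}N_e(q-\theta_e)^2$. Consequently
\[
U^j\le2\sum_{e\in B_j}N_e(q-\theta_e)^2+14K^j(q-\bar\theta^j)^2\le14V(q).
\]
Using $4ab-ca^2\le4b^2/c$ and $\tilde N^j\le7K^j$, we find
\begin{align*}
4|(q-\bar\theta^j)S^j|-V(q)/5&\le20(S^j)^2/K^j\le80(H^{1j})_++84,\\
4|Y^j|-V(q)/5&\le4|Y^j|-U^j/70\le140(H^{2j})_++98,\\
4|(q-\theta_e)R_e|-V(q)/5&\le20R_e^2/(N_e-\tilde N_e)\le80(H^{3j})_++480 .
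\end{align*}
The last line refers to the edge $e\in B_j$ with $N_e>\tilde N_e$, if there is one. Thus $\Omega_u\le844+140\sum_{i,j}(H_u^{ij})_+$ whenever the split is good for $u$.

\paragraph{Step 4: Averaging over the split.}
The variable $\Omega_u$ does not depend on the split. By Step 1,
\[
\Omega_u\le844+420\,\E_{\rm split}\sum_{i,j}(H_u^{ij})_+ .
\]
Sum over $u$ and divide by $2520=6\cdot420$. Convexity of the exponential and \eqref{eq:pospart} give
\[
\E\exp\{T\Omega(B)/2520\}\le e^{844d/2520}\,2^d\le e^{1.03d}.
\]
By Jensen's inequality, $\E\exp\{T\Omega(B)/3000\}\le e^d$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
Insert Theorem~\ref{thm:pool} into Theorems~\ref{thm:oracle} and~\ref{thm:holder}, integrate over $x$, and use $\cL(\hat\theta)\le1$. If $d/(n^2T)\le1$, this ratio is at most the minimum in $\cR$. Otherwise $\cR\ge1$.
\end{proof}

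\subsection{Unweighted Loss}\label{sec:unw}

\begin{proof}[Proof of Proposition~\ref{prop:unweighted}]
All $\ell$-step transition probabilities are at least $\pi_*/2$. Let $\cU\subseteq[d]$. At each positive multiple $t$ of $\ell$, the conditional mean of $\exp(-1\{X_e^{(t)}\in\cU\})$, given the chain up to time $t-\ell$, is therefore at most $\exp(-\pi_*|\cU|/4)$. If $T>\ell$, there are at least $T/(2\ell)$ such times below $T$. Otherwise we use time $0$. Put $\eta=T\pi_*/(8\ell)$ and $N(S)=\sum_{(e,u)\in S}N_{eu}$. By independence across edges,
\[
\E e^{-N(S)}\le e^{-\eta|S|}\qquad\text{for all }S\subseteq\cE\times[d].
\]

Fix $z:[n]\to[k]$. Order each of the at most $dk^2$ cells $B\times\{u\}$ by increasing $\theta_{eu}$. Call $S$ a lower set if it meets every cell in an initial segment. Call it rounded if all these segments have lengths divisible by $\lceil2/\eta\rceil$. Then
\[
\sum_{S\text{ rounded}}\E e^{\eta|S|/2-N(S)}\le\Big(\sum_{j\ge0}e^{-j}\Big)^{dk^2}\le e^{dk^2}.
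\]
Every lower set contains a rounded one that omits at most $2dk^2/\eta$ of its elements. We take a union bound as in Theorem~\ref{thm:oracle}. With probability at least $1-e^{-x}$, all $k$, $z$ and lower sets $S$ satisfy
\[
\eta|S|\le2N(S)+6\Gamma(k)+2x .
\]
Apply this to $\hat z$ and the lower set $\{(e,u):\hat\theta_{eu}-\theta_{eu}>s\}$, and integrate against $2s\,ds$ on $[0,1]$. Repeat with the reverse order for the negative part. With probability at least $1-2e^{-x}$,
\[
\eta\sum_{e,u}(\hat\theta_{eu}-\theta_{eu})^2\le2T\|\hat\theta-\theta\|_w^2+12\Gamma(\hat k)+4x .
\]
Divide by $2T$. The term $6\Gamma(\hat k)/T$ is at most $\sigma^2\Gamma(\hat k)$. The proof of Theorem~\ref{thm:oracle} gives its bound with $4\sigma^2\Gamma(\hat k)$ on the left, and $\Gamma(\hat k)\ge1$.

To absorb $2x/T$, note that for $\mu=\theta$ that proof gives
\[
\|\hat\theta-\theta\|_w^2+2\sigma^2\Gamma(\hat k)\le3\|f-\theta\|_w^2+6\sigma^2\Gamma(k)+2\sigma^2x,
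\]
and $2x/T\le2\sigma^2x$. Since $2T/\eta=16\ell/\pi_*$, both claims follow.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:bias}]
Let $u=1$ denote a present edge. Given $N_{e1}=j\ge1$, the ones among $A_e^{(0)},\dots,A_e^{(T-1)}$ are uniformly placed. The expected number of transitions from $1$ to $1$ is then $j(j-1)/T+j/(2T)$. Hence
\[
\tfrac12-\E\lambda_{e1}=\frac{1-(T+1)2^{-T}}{2T}\ge\frac1{8T}.
\]
Unweighted block averaging preserves $\sum_e\lambda_{e1}$, so Jensen's inequality gives the lower bound. The upper bound is Proposition~\ref{prop:unweighted} with $k=1$.
\end{proof}

\subsection{Upper Bound under Feedback}

We use least squares over a net of the type introduced by Kolmogorov and Tikhomirov (1959).

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:feedback}]
Fix $k\in[n]$ and put $h=k^{-\alpha}$. Consider the symmetric arrays $(Q_{abu})_{a,b\in[k],u\in[d]}$ with entries in $h\mathbb Z\cap[0,1]$ that change by at most $(M+1)h$ when $a$ or $b$ changes by one. There are at most $\{(k+1)(2M+3)^{k^2}\}^d$ of them. Let $\mathcal F$ contain all arrays $f_{eu}=Q_{z(i)z(j)u}$ with $z:[n]\to[k]$. Then $\log|\mathcal F|\le Cdk^2+n\log k$. Rounding $W_u(a/k,b/k)$ down shows that some $f\in\mathcal F$, determined by $W$ and the latent positions, is within $(2M+1)h$ of $\theta$ in every entry.

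Fix an integer $\nu$. Let $\hat f$ be the least squares fit over $\mathcal F$ to the first $\tilde N_{eu}=N_{eu}\wedge\nu$ transitions of each pair $(e,u)$. Write
\[
V(g)=\sum_{e,u}\tilde N_{eu}(g_{eu}-\theta_{eu})^2,\qquad Y(g)=\sum_{e,u}(g_{eu}-\theta_{eu})Z_{eu}(\tilde N_{eu}).
\]
By definition, $V(\hat f)-2Y(\hat f)\le V(f)-2Y(f)$, and $\E Y(f)=0$. By \eqref{eq:hoeffding}, $\E\exp\{2Y(g)-V(g)/2\}\le1$ for each $g$. Hence $\E\max_{g\in\mathcal F}\{4Y(g)-V(g)\}\le2\log|\mathcal F|$, and
\begin{equation}\label{eq:net}
\E V(\hat f)\le2\E V(f)+2\log|\mathcal F|\le C\big\{n^2k^{-2\alpha}\min(T,d\nu)+dk^2+n\log k\big\}.
\end{equation}

If $T\le dn^{2\alpha}$, take $\nu=T$ and $k=\lceil(n^2T/d)^{1/(2\alpha+2)}\rceil\le n$. Together with $\cL\le1$, \eqref{eq:net} gives $\E\cL(\hat f)\le C\cR$.

If $T>dn^{2\alpha}$, take $k=n$ and $\nu=\lceil n^{2\alpha}\rceil$. Estimate $\theta_{eu}$ by $\hat f_{eu}$ when $N_{eu}\le\nu$, and by $\lambda_{eu}$ otherwise. By \eqref{eq:net}, the entries of the first kind contribute at most $Cd/T$ to the risk.

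For an entry of the second kind, put $j_{eu}=\lceil\log_2(N_{eu}/\nu)\rceil$. The maximal form of Hoeffding's inequality bounds the probability that $Z_{eu}(r)^2>2^{j-1}\nu y$ for some $r\le2^j\nu\wedge N_{eu}$ by $2e^{-y}$. A union bound over $j\ge1$ gives
\[
\Pp\big\{N_{eu}>\nu,\ Z_{eu}(N_{eu})^2/N_{eu}>2\log j_{eu}+y\big\}\le4e^{-y}.
\]
Moreover $j_{eu}\le2\log(e+N_{eu}/\nu)$ and $\sum_uN_{eu}=T$. By concavity of $\log\log(e+\cdot)$, these entries contribute at most $C(d/T)\{1+\log\log(e+T/(d\nu))\}$. In this regime $\cR\asymp d/T$, which completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

For a number of classes $k$, let $z(x)=\lceil kx\rceil$ and $\phi(x)=\min\{1,4\{kx\},4-4\{kx\}\}$, where $\{kx\}$ is the fractional part. Our graphons have the form
\begin{equation}\label{eq:bumps}
W_u(x,y)=\tfrac12+\phi(x)\phi(y)\,h_u(z(x),z(y)),\qquad|h_u|\le\delta\le\tfrac18,
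\end{equation}
with $h_u$ symmetric. They are $4k\delta$-Lipschitz and oscillate by at most $2\delta$, so they belong to $\cH$ when $4\delta k^\alpha\le M$. For block models we replace $\phi$ by $1$. In both cases $g_e=\phi(\xi_i)\phi(\xi_j)$ satisfies $\E g_e^2\ge1/4$.

\subsection{Markov Chain Case}

The initial states are taken independent and uniform. We use a version of Assouad's method that allows random weights.

\begin{lemma}\label{lem:sign}
Let $\omega$ be a uniform sign, independent of a $\sigma$-field $\mathcal G$. Suppose that $\theta_{eu}=\frac12+\gamma_{eu}\omega$ on a set $S$ of pairs $(e,u)$, with $|\gamma_{eu}|\le1/8$. Suppose that $S$, $\gamma$ and the other entries of $\theta$ are $\mathcal G$-measurable. With $I=\sum_SN_{eu}\gamma_{eu}^2$, every estimator satisfies
\[
\E\sum_SN_{eu}(\tilde\theta_{eu}-\theta_{eu})^2\ge\E(I-C_0I^2)
\]
for an absolute constant $C_0$.
\end{lemma}

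\begin{proof}
Given $\mathcal G$ and the data, the log-odds $\Lambda$ of $\omega$ is the sum of $(2A-1)\log\frac{1+2\gamma}{1-2\gamma}$ over the transitions in $S$. The conditional expected loss is at least $I\{1-\tanh^2(\Lambda/2)\}$.

Given $\mathcal G$ and $\omega$, write $\Lambda=Y+\Delta$, where $Y$ is the martingale part. The logarithm is at most $5|\gamma|$ in absolute value. Hence $|\Delta|\le10I$, and $Y$ has quadratic variation at most $40I$. Burkholder's inequality gives $\E Y^4\le C\E I^2$, so $\E(IY^2)\le C\E I^2$. We conclude with $\tanh^2(\Lambda/2)\le\min(1,\Lambda^2/4)\le Y^2/2+|\Delta|$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]\leavevmode

\paragraph{Step 1: Unknown block parameters.}
For $m\ge1$, write a state as $u=(o,v)$, where $o$ is its oldest bit. In \eqref{eq:bumps}, take $h_u(a,b)=\delta(-1)^o\omega_{\{a,b\},v}$ with independent uniform signs. For $m=0$, omit $o$ and $v$. Each transition matrix $P$ is then doubly stochastic, so every $X_e^{(t)}$ is uniform.

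We first show that
\begin{equation}\label{eq:green}
\sum_{t=0}^{T-1}P^t(u,u')\le5+T/d .
\end{equation}
This is clear for $m=0$. Otherwise, for $t\le m$ there is at most one path of length $t$ from $u$ to $u'$, so $P^t(u,u')\le(5/8)^t$. For $t=m$ there is exactly one, so $P^m(u,u')\ge\rho/d$ with $\rho=(3/4)^m$. Thus $P^m$ is a mixture of the uniform kernel, with weight $\rho$, and a doubly stochastic kernel. For $(j+1)m\le t<(j+2)m$, it follows that
\[
P^t(u,u')\le1/d+(1-\rho)^j(5/8)^m .
\]
Summing gives \eqref{eq:green}, since $8/3+m(5/6)^m\le5$.

Apply Lemma~\ref{lem:sign} to each sign, with $\mathcal G$ generated by the latent positions and the other signs. The sets $S$ are disjoint, and $\sum_SI_S=\delta^2T\sum_eg_e^2$. Expand $\sum_SI_S^2$ over pairs of transitions. For two different edges use independence and uniformity, and within one edge use \eqref{eq:green}. Writing $B(e)$ for the block of $e$, we get
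\[
\E\sum_SI_S^2\le\delta^4T\sum_e\E\big[g_e^2\{20+4|B(e)|T/d\}\big].
\]
Given the positions of the endpoints of $e$, the mean of $|B(e)|$ is at most $1+2n/k+n^2/k^2\le4n^2/k^2$. So if $\delta^2\le c\min\{1,dk^2/(n^2T)\}$ with $c$ small, the quadratic terms remove at most half of the linear ones. The Bayes risk is then at least $\delta^2/8$.

For block models, this gives the lower bound $c\min\{1,dk^2/(n^2T)\}$. For $\cH$ we may take $\delta^2=c\min\{k^{-2\alpha},dk^2/(n^2T)\}$, with
\[
k=\min\big\{n,\lceil(n^2T/d)^{1/(2\alpha+2)}\rceil\big\}.
\]
This gives a constant multiple of the minimum in $\cR$.

\paragraph{Step 2: Unknown labels.}
The idea of this step comes from Gao et al.\ (2015). Let $1\le r\le n$, and use $r2^r$ classes in \eqref{eq:bumps}, identified with the pairs $(b,\omega)\in[r]\times\{\pm1\}^r$. For every $u$, set
\[
h_u\big((b,\omega),(b',\omega')\big)=\delta\,\omega(b')\,\omega'(b).
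\]
The groups $b_i$ of the nodes, their signs $\omega_i(b)$ and the values $\phi(\xi_i)$ are all independent. Apply Lemma~\ref{lem:sign} to each sign $\omega_i(b)$, with $\mathcal G$ generated by the remaining variables. The set $S$ consists of all states of the edges from $i$ to group $b$, and every edge lies in two such sets. Here $I_S=\delta^2T\sum_{j\ne i:\,b_j=b}g_{ij}^2$, so
\[
\E\sum_SI_S^2\le\delta^2T(1+n/r)\,\E\sum_SI_S .
\]
With $\delta^2=cr/(nT)$, the Bayes risk is again at least $\delta^2/8$.

For block models with $k\ge2$, choose the largest $r$ with $r2^r\le k$, so that $r\asymp\log k$. For $\cH$, choose the largest $r$ with $r2^r\le2n^{1/4}$. Then $r\asymp\log n$ and $r\le n^{1/4}$, so $4\delta(r2^r)^\alpha\le8\sqrt c\le M$ for small $c$. This gives the terms $\log k/(nT)$ and $\log n/(nT)$. The larger of the bounds from the two steps has the stated order.
\end{proof}

\subsection{Feedback}

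\begin{lemma}\label{lem:stop}
There are absolute constants $c,y_0>0$ with the following property. Let $0<\delta\le1/8$, and let $H$ be an integer with $y=H\delta^2\ge y_0$. There are a prior for $p$ on $[\frac12-\delta,\frac12+\delta]$ and a stopping time $N\le H$ for i.i.d.\ Bernoulli$(p)$ coins, whose rule does not depend on $p$, such that
\[
\E\,N(\hat p-p)^2\ge c\log\log y
\]
for every $\hat p$ based on the first $N$ coins and independent randomness.
\end{lemma}

\begin{proof}
Let $J$ be the largest integer with $J^{3J}\le y$, and let $L=(\log J)/200\asymp\log\log y$. We take $y_0$ large, so that $L\ge1$ and the numerical inequalities below hold. For $j\in[J]$, put $\delta_j=\delta J^{-j}$ and $n_j=\lceil L/\delta_j^2\rceil$. Then $\sum_jn_j\le H$. With independent uniform signs $\omega_j$, let
\[
p=\tfrac12+\sum_{j\le J}\delta_j\omega_j,\qquad c_j(\omega)=\tfrac12+\sum_{i<j}\delta_i\omega_i .
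\]

Stage $j$ uses $n_j$ fresh coins, with sum $S_j$. Let $D_j(\omega)$ be the event $|S_j-n_jc_j(\omega)|\le1/\delta_j$, and let $D_j=\bigcup_{\omega'}D_j(\omega')$. We stop after the first stage at which $D_j$ occurs, or else after stage $J$. Let $\omega^j$ be $\omega$ with its $j$th sign reversed. We need four facts.

(i) $\Pp_\omega(D_j(\omega))\ge1/J$. Indeed, the window contains at least $1/\delta_j$ integers $s$, and each has $|s/n_j-p|\le3\delta_j$. By Stirling's formula, each has probability at least $(2n_j)^{-1/2}\exp\{-6n_j(s/n_j-p)^2\}$. The total is at least $(4L)^{-1/2}e^{-108L}\ge1/J$.

(ii) $\Pp_\omega(D_j(\omega))\ge\frac12\Pp_\omega(D_j)$. Distinct values of $c_j$ differ by at least $J\delta_j$. By Hoeffding's inequality, the other windows together have probability at most $2e^{-2L(J-3)^2}\le1/J$.

(iii) On $D_j(\omega)$, the log-likelihood ratio of stage $j$ between $\omega$ and $\omega^j$ is bounded by an absolute constant. Up to sign, it equals
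\[
\int_{\bar p-\delta_j}^{\bar p+\delta_j}\frac{S_j-n_jv}{v(1-v)}\,dv,\qquad\text{where }|\bar p-c_j(\omega)|\le2\delta_j/J .
\]
Its absolute value is at most $C(\delta_j|S_j-n_j\bar p|+n_j\delta_j^3)\le C(1+L/J)$.

(iv) The laws of the stages before $j$ under $\omega$ and $\omega^j$ are within $1/4$ in total variation. Indeed, their Kullback--Leibler divergence is at most $C\delta_j^2\sum_{i<j}n_i\le CL/J^2$.

Let $F_j=D_1^c\cap\dots\cap D_{j-1}^c\cap D_j$ and $a_j=\Pp_\omega(D_1^c\cap\dots\cap D_{j-1}^c)$. Let $\Pp_\omega\wedge\Pp_{\omega^j}$ be the minimum of the two laws of the first $j$ stages. The stages are independent, so (ii)--(iv) show that, whenever $a_j\ge1/2$,
\[
(\Pp_\omega\wedge\Pp_{\omega^j})(F_j)\ge c\,(a_j-\tfrac14)\Pp_\omega(D_j)\ge\tfrac c2(a_j-a_{j+1}).
\]
We have $a_1=1$, and $a_{J+1}\le1/2$ by (i). The sum of these bounds over the indices with $a_j\ge1/2$ is therefore at least $c/4$, for every $\omega$.

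On $F_j$ we have $N\ge n_j$, and the values of $p$ under $\omega$ and $\omega^j$ differ by $2\delta_j$. Pairing $\omega$ with $\omega^j$ and averaging over $\omega$ gives
\[
\E\,N(\hat p-p)^2\ge\sum_jn_j\delta_j^2\;\E_\omega(\Pp_\omega\wedge\Pp_{\omega^j})(F_j)\ge cL/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:feedback}]
Chains of order $\lfloor\log_2d\rfloor$ are a special case of feedback, so Theorem~\ref{thm:minimax} gives the lower bound $c\cR$. We may therefore assume that $T/(dn^{2\alpha})$ exceeds a large constant depending on $M$. Then $\cR\asymp d/T$.

Apply Lemma~\ref{lem:stop} with $H=\lfloor T/d\rfloor$ and $\delta=\min(1/8,M/4)\,n^{-\alpha}$. In \eqref{eq:bumps}, take $k=n$ and $h_d=0$. For $u<d$, take $h_u(a,b)=p_{\{a,b\},u}-\frac12$, with independent draws from the prior of the lemma. Every edge visits the states $1,\dots,d-1$ in turn. It leaves each one when the stopping rule, applied to its transitions out of that state, says so. It spends the remaining time in state $d$.

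Call an edge isolated if $g_e=1$ and each of its endpoints is alone in its class. This has probability at least $\frac14(1-1/n)(1-2/n)^{n-2}\ge e^{-2}/8$. Condition on the latent positions, and fix an isolated edge $e$ and a state $u<d$. Then $\theta_{eu}$ follows the prior of the lemma. The data are a function of the $N_{eu}$ coins used in this state and of independent randomness. The lemma therefore gives
\[
\E\,N_{eu}(\tilde\theta_{eu}-\theta_{eu})^2\ge c\log\log(H\delta^2).
\]
Summing over $e$ and $u$, we obtain
\[
\E\cL(\tilde\theta)\ge c\,\frac{d-1}{T}\log\log(H\delta^2),
\]
which has the stated order.
\end{proof}

\end{document}
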